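# Sieved and Unrestricted NPMLE under Sequentially Chosen Coarsening

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent draws from a distribution $F$ are coarsened at random, by a mechanism that may be changed after each observation in the light of the earlier ones. The incomplete observations are sets from a class $\mathcal Y$. We assume that their $F$-probabilities, and the average probability of an exact observation, are bounded away from zero. Van der Laan and Gill restricted the NPMLE to the observed data points for convenience. We show that the worst-case error of their sieved estimator over all such designs is the ordinary Rademacher average of $\mathcal Y$, up to constants and a term of order $n^{-1/2}$. It is therefore consistent under all designs if and only if $\mathcal Y$ is Glivenko–Cantelli. It is efficient under all designs whose information stabilises if and only if $\mathcal Y$ is Donsker.

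The unrestricted NPMLE needs more. Take a countable class closed under complements, and allow exact observations to be a minority. Then the sieved estimator is uniformly consistent exactly when the VC dimension is finite, and the unrestricted one exactly when the Littlestone dimension is finite. For a mixture of exact observations and a majority of current status observations, inspection by bisection can make Turnbull's estimator inconsistent while the sieved estimator is efficient.

## 1 Introduction.

Suppose that $X_1,\dots,X_n$ are independent, with unknown distribution $F$ on a standard Borel space $\mathcal X$, and enter a study one at a time. For unit $j$ we record either the exact value ($\Delta_j=1$, $Y_j=\{X_j\}$) or a set $Y_j\ni X_j$ from a class $\mathcal Y$ ($\Delta_j=0$). How this is done may depend on the earlier observations, as when an inspection time follows the current estimate of a quantile.

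A *design* specifies measures $\nu_1,\dots,\nu_n$ on $\mathcal Y$. Each $\nu_j$ is a measurable function of $(\Delta_i,Y_i)_{i<j}$ and an independent randomiser, and satisfies
$$\pi_j(x):=1-\nu_j\{y:x\in y\}\ge0\quad\text{for all }x.$$
Let $\mathcal F_{j-1}$ be generated by the randomiser and $(X_i,\Delta_i,Y_i)_{i<j}$. The variable $X_j$ is independent of $\mathcal F_{j-1}$. Given $\mathcal F_{j-1}$ and $X_j=x$, we require
$$\mathbb P(\Delta_j=1)=\pi_j(x),\qquad \mathbb P(\Delta_j=0,\ Y_j\in dy)=1_y(x)\,\nu_j(dy).\tag{1}$$
Thus every unit is coarsened at random [6], conditionally on the past. Write $\bar\pi_n$ and $\bar\nu_n$ for the averages over $j\le n$. We fix $\delta\in(0,1/2]$ and assume the following throughout.

**Assumption 1.** $F(y)\ge\delta$ for all $y\in\mathcal Y$, and $\bar\pi_n(x)\ge\delta$ for all $x\in\mathcal X$.

A design that meets the second condition is called *admissible*. The class $\mathcal Y$ is non-empty and carries a $\sigma$-field that makes $\{(x,y):x\in y\}$ measurable. All classes of sets are taken to be pointwise measurable: each member is a pointwise limit of members of a countable subclass. For $\mathcal Y$ we call this subclass $\mathcal Y_0$.

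With $[x]$ denoting the unit mass at $x$, put
$$P_{1n}=\frac1n\sum_j\Delta_j[X_j],\qquad P_{0n}=\frac1n\sum_j(1-\Delta_j)[Y_j].$$
The design factors out of the likelihood and leaves
$$\ell_n(H)=\int\log H\{x\}\,P_{1n}(dx)+\int\log H(y)\,P_{0n}(dy).$$
The *unrestricted NPMLE* $F_n^*$ is any measurably chosen maximiser over all probability measures [10, 19]. The *sieved NPMLE* $F_n$ of van der Laan and Gill [14] is the maximiser over probability measures carried by the exact observations, provided every incomplete observation contains one of them. Otherwise they add support points. Our results hold for any rule in that case.

In [14] the sieve is a simplification that costs no efficiency. We ask whether it also protects the estimator when the design reacts to the data. Such a design can mislead the likelihood in two ways. It can fit later sets to the points already seen, and it can steer the sets so that some unobserved point lies in too many of them. The sieve removes the second danger, and ordinary empirical process conditions measure the first exactly. Under Assumption 1 we obtain the following necessary and sufficient conditions.

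| Property | Condition |
|---|---|
| $F_n$ consistent under all admissible designs | $\mathcal Y$ is $F$-Glivenko–Cantelli |
| $F_n$ efficient under all stabilising designs | $\mathcal Y$ is $F$-Donsker |
| $F_n$ consistent uniformly in $F$ and the design | finite VC dimension |
| $F_n^*$ consistent uniformly in $F$ and the design | finite Littlestone dimension |

The last two lines concern countable classes closed under complements, with $\delta<1/2$. Half-lines separate these two conditions. The necessity statements are about these two estimators in the worst case over designs, which may depend on $n$ and $F$. They are not minimax bounds over all estimators.

Earlier efficiency theory for the NPMLE with some exact observations treats a fixed mechanism. See [3, 14, 20] for general models, [7, 9] for censoring on the line, and [23] for recent work on ignorable likelihood with missing data. In [14] one needs a Glivenko–Cantelli condition on $\mathcal Y$, together with Donsker and continuity conditions on the estimated influence functions. We need $\mathcal Y$ to be Donsker, but impose nothing on the influence functions. Sequentially chosen mechanisms and their averaged information appear in van der Laan [13]. That paper and its successors, such as [22], study targeted estimators under conditions on martingale empirical processes. We know of no earlier analysis of $F_n$ or $F_n^*$ under general designs of this kind.

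Several ideas come from learning theory. The Littlestone dimension [16] is known to govern uniform laws of large numbers for dependent sequences [1, 17]. Bisection is the usual witness that half-lines violate these laws, and it also defeats online isotonic regression [11]. Sequences whose conditional laws are dominated by one measure are known to behave much like independent samples; see [4] and its references.

Section 2 records the estimating equations. Section 3 states the theorems, section 4 proves them, and section 5 applies them to current status data supplemented with exact observations.

## 2 Estimating equations for the two estimators.

Write $Hf=\int f\,dH$ and $H(f\mid y)=H(f1_y)/H(y)$. Let $S$ be the set of exact observations. For a measure $H$ that charges every incomplete observation, define
$$\pi_H(x)=1-\int\frac{1_y(x)}{H(y)}\,P_{0n}(dy).$$

**Lemma 2.1**

1. *If every incomplete observation meets $S$, then $\pi_{F_n}\,dF_n=dP_{1n}$. Equivalently, for bounded $h$,*
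$$F_nh=P_{1n}h+\int F_n(h\mid y)\,P_{0n}(dy).\tag{2}$$
2. *If in addition $\pi_{F_n}>0$ on all of $\mathcal X$, then $F_n^*=F_n$.*
3. *If some point lies in every incomplete observation, then $\int F_n^*(y)^{-1}P_{0n}(dy)\le1$.*

**Proof.** On measures carried by $S$, the function $\ell_n$ is strictly concave and its maximiser charges every point of $S$. Differentiating along $(1+t(h-F_nh))F_n$ gives the self-consistency equation (2). From $\log t\le t-1$ and part 1, every probability measure $H$ satisfies
$$\ell_n(H)-\ell_n(F_n)\le\int_S\pi_{F_n}\,dH+\int(1-\pi_{F_n})\,dH-1=-\int_{S^c}\pi_{F_n}\,dH .$$
This gives part 2. For part 3, let $x^*$ be the common point. The right derivative of $\ell_n((1-t)F_n^*+t[x^*])$ at zero is non-positive, and it is at least $\int F_n^*(y)^{-1}P_{0n}(dy)-1$. $\square$

## 3 Theorems.

### 3.1 The information operator and the efficient influence function.

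Norms and inner products are those of $L^2(F)$. By (1), an incomplete $Y_j$ has conditional law $F(y)\nu_j(dy)$ given the past. In particular $\nu_j(\mathcal Y)\le1/\delta$. Define the score operator, the normalised score and the average information operator by
$$Ah(Y_j)=\Delta_jh(X_j)+(1-\Delta_j)F(h\mid Y_j),\qquad S_n(h)=\frac1{\sqrt n}\sum_{j}\{Ah(Y_j)-Fh\},$$
$$\bar I_nh(x)=\bar\pi_n(x)h(x)+\int1_y(x)F(h\mid y)\,\bar\nu_n(dy).\tag{3}$$
The summands of $S_n(h)$ are martingale differences. Their conditional variances average to $\langle h,\bar I_nh\rangle-(Fh)^2$. The operator $\bar I_n$ is self-adjoint, with $\delta\le\bar I_n\le1$ and $F(\bar I_nh)=Fh$.

A sequence of admissible designs, one for each $n$, *stabilises* if there is a non-random operator $I$ such that $\|\bar I_nh-Ih\|\to0$ in probability for every $h\in L^2(F)$. A fixed mechanism is the simplest example. The limit inherits the properties just listed, so we may put
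$$h_E=I^{-1}(1_E-F(E)),\qquad\text{and then }Fh_E=0.$$
By (3), $\delta|h|\le|\bar I_nh|+\delta^{-3/2}\|h\|$ pointwise. Taking $h=h_E$ and passing to the limit along a subsequence shows that $h_E$ has a bounded version, which we fix.

Let $h$ be bounded with $Fh=0$. With the design rule held fixed, the log likelihood ratio of $(1+h/\sqrt n)F$ to $F$ is
$$\sum_j\log\big(1+Ah(Y_j)/\sqrt n\big)=S_n(h)-\tfrac12\langle h,Ih\rangle+o_P(1).$$
The martingale central limit theorem [8] gives $S_n(h)\Rightarrow N(0,\langle h,Ih\rangle)$. The derivative of $F(E)$ in the direction $h$ is $\langle h,Ih_E\rangle$. By the convolution theorem [21, section 3.11], the variance bound for regular estimators is therefore $\langle h_E,Ih_E\rangle$. We call $F_n(E)$ *efficient* if
$$\sqrt n\,(F_n-F)(E)=S_n(h_E)+o_P(1).\tag{4}$$
It is then regular and attains the bound.

### 3.2 Rate and efficiency of the sieved NPMLE.

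With independent random signs $\varepsilon_i$, let
$$r_n(\mathcal H)=\mathbb E\sup_{f\in\mathcal H}\Big|\frac1n\sum_{i\le n}\varepsilon_if(X_i)\Big|,\qquad r_n=r_n(\mathcal Y),$$
where sets are identified with their indicators. These averages do not involve the design. Define the worst-case risk
$$R_n=\sup_{\text{admissible designs}}\ \sup_{E\text{ measurable}}\ \mathbb E|F_n(E)-F(E)|.$$
With complete data the corresponding risk is at most $n^{-1/2}$.

**Theorem 3.1** *Under Assumption 1 there are constants $c,C>0$, depending only on $\delta$, such that for $n\ge2$*
$$c\,r_n-Cn^{-1/2}\le R_n\le C\,r_n .$$
*In particular, $R_n\to0$ if and only if $\mathcal Y$ is $F$-Glivenko–Cantelli. Moreover, for every admissible design and every class $\mathcal E$,*
$$\mathbb E\sup_{E\in\mathcal E}|F_n(E)-F(E)|\le C\{r_n+r_n(\mathcal E)\}.\tag{5}$$

**Theorem 3.2** *Let Assumption 1 hold.*

*(a) Suppose that $\mathcal Y$ is $F$-Donsker. Along every stabilising sequence of designs, $F_n(E)$ is efficient for every measurable $E$. For every $F$-Donsker class $\mathcal E$, the process $\sqrt n(F_n-F)$ converges weakly in $\ell^\infty(\mathcal E)$ to the tight centred Gaussian process with covariance $\langle h_E,Ih_{E'}\rangle$.*

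*(b) Suppose that $\mathcal Y$ is not $F$-Donsker. Then (4) fails for some stabilising sequence of designs and some $E$.*

### 3.3 Comparison with the unrestricted NPMLE.

Label the internal nodes of a complete binary tree by points of $\mathcal X$. A set determines a branch by turning right at the points it contains and left at the others. The *Littlestone dimension* of a class is the supremum of the depths of trees in which every branch is determined by some member of the class. It is at least the VC dimension. Let $R_n^*$ be the risk $R_n$ with $F_n^*$ in place of $F_n$.

**Theorem 3.3** *Let $\mathcal Q$ be a non-empty countable class of measurable sets, closed under complements, and let $\delta<1/2$. For each $F$ take $\mathcal Y=\{y\in\mathcal Q:F(y)\ge\delta\}$.*

*(a) $\sup_FR_n\to0$ if and only if $\mathcal Q$ has finite VC dimension. In that case $\sup_FR_n=O(n^{-1/2})$.*

*(b) If $\mathcal Q$ has finite Littlestone dimension, then $\mathbb P(F_n^*\ne F_n)\to0$ uniformly over $F$ and admissible designs. Hence $\sup_FR_n^*\to0$.*

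*(c) If $\mathcal Q$ has infinite Littlestone dimension, then $\sup_FR_n^*\ge(1-2\delta)/4$ for every $n$, whichever maximiser is used.*

## 4 Proof of the theorems.

### 4.1 Outline and tools.

We compare $F_n$ with the inverse probability weighted measure $\tilde F$ given by $d\tilde F=dP_{1n}/\bar\pi_n$. Subsection 4.2 controls $\tilde F$, and subsection 4.3 shows that $F_n$ is close to it. Subsection 4.4 derives efficiency from an exact identity. The lower bounds in subsections 4.5 and 4.6 use two-stage designs for which $F_n$ is explicit. Subsection 4.7 treats $F_n^*$.

Constants depend only on $\delta$ unless stated otherwise. We write $Q_n$ for the empirical measure of $X_1,\dots,X_n$. We use three standard facts about uniformly bounded classes, from [15, chapter 4], [21, sections 2.3 and 2.10] and [5, chapter 11].

**(T1)** The average $r_n(\mathcal H)$ is non-increasing in $n$, and tends to zero if and only if $\mathcal H$ is Glivenko–Cantelli. It is subadditive under sums of classes and unchanged by taking symmetric convex hulls. It does not increase on multiplication by one fixed $[0,1]$-valued function. If $\psi$ is $L$-Lipschitz, then $r_n(\psi\circ\mathcal H)\le2Lr_n(\mathcal H)+|\psi(0)|n^{-1/2}$. By polarisation, $r_n(\mathcal H\mathcal H')\le C\{r_n(\mathcal H)+r_n(\mathcal H')\}$, with $C$ depending on the uniform bounds. For a class of mean zero functions, $r_n(\mathcal H)\le2\,\mathbb E\sup_f|Q_nf|$.

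**(T2)** Sums, products, Lipschitz images and symmetric convex hulls of Donsker classes are Donsker. For a Donsker class, $\sqrt n\,r_n(\mathcal H)$ is bounded, and $\sqrt n\,r_n(\{f\in\mathcal H:\|f\|<\rho_n\})\to0$ whenever $\rho_n\to0$.

**(T3)** Let $W=\sup_f\sqrt n|Q_nf|$ over a countable class of mean zero functions with $|f|\le2$ and $\|f\|\le\rho$. Then $\operatorname{Var}W\le C(\rho^2+n^{-1/2}\mathbb EW)$. In particular $\operatorname{Var}W\le C$.

Also $r_n\ge cn^{-1/2}$. Indeed, for one $y\in\mathcal Y$ the sum $T=\sum_i\varepsilon_i1_y(X_i)$ has $\mathbb ET^2\ge n\delta$ and $\mathbb ET^4\le3n^2$, so Hölder's inequality gives $\mathbb E|T|\ge c\sqrt n$.

Let $\mathcal C$ consist of the functions $x\mapsto\int1_y(x)\mu(dy)$, for signed measures $\mu$ of total variation at most one. Each can be approximated by finite rational combinations from $\mathcal Y_0$, simultaneously in $L^2(F)$ and at any finite set of points. So $\mathcal C$ can be treated as the symmetric convex hull of $\mathcal Y$, and the suprema below reduce to countable ones. Put
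$$\mathcal W=\{1/\max(1-k,\delta):k\in\delta^{-1}\mathcal C\}.$$
Then $1/\bar\pi_n\in\mathcal W$ for every admissible design, and $r_n(\mathcal W)\le Cr_n$. If $\mathcal Y$ is Donsker, so is $\mathcal W$.

### 4.2 The weighted empirical measure.

The first lemma is proved in the appendix.

**Lemma 4.1** *For every design and every uniformly bounded class $\mathcal H$,*
$$\mathbb E\sup_{f\in\mathcal H}|P_{1n}f-F(\bar\pi_nf)|\le2r_n(\mathcal H).$$

Apply it to $\mathcal H\mathcal W$, which contains $f/\bar\pi_n$ for $f\in\mathcal H$. For classes bounded by one this gives
$$\mathbb E\sup_{f\in\mathcal H}|\tilde Ff-Ff|\le C\{r_n(\mathcal H)+r_n\}.\tag{6}$$

The noise in the incomplete observations is carried by
$$\mu_n(dy)=\frac{P_{0n}(dy)}{F(y)}-\bar\nu_n(dy),\qquad \zeta(x)=\mu_n\{y:x\in y\}.$$
The signed measure $\mu_n$ has total variation at most $2/\delta$. For a fixed bounded function $a$, the integral $\int a\,d\mu_n$ is an average of $n$ bounded martingale differences. Since $\pi_F=\bar\pi_n-\zeta$, every measure $H$ with $\inf_{\mathcal Y}H(y)\ge\delta/2$ satisfies
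$$|\pi_H(x)-\bar\pi_n(x)|\le|\zeta(x)|+2\delta^{-2}\sup_{y\in\mathcal Y}|H(y)-F(y)|.\tag{7}$$

The design may make $\zeta$ large somewhere. The next lemma shows that it cannot do so at the sample points, and this is why the sieve helps.

**Lemma 4.2** *For every $i\le n$, $\ \mathbb E\,\zeta(X_i)^4\le Cn^{-2}$.*

**Proof.** Write $n\zeta(x)=\sum_j\xi_j(x)$, where
$$\xi_j(x)=(1-\Delta_j)\frac{1_{Y_j}(x)}{F(Y_j)}-\nu_j\{y:x\in y\}.$$
For fixed $x$ these are martingale differences bounded by $1/\delta$. The point $X_i$ is independent of the functions $\xi_j$, $j<i$. So we may condition on $X_i$, and Burkholder's inequality gives $\mathbb E(\sum_{j<i}\xi_j(X_i))^4\le Cn^2$. For $j>i$ the point $X_i$ is $\mathcal F_{j-1}$-measurable. Hence the $\xi_j(X_i)$, $j>i$, are again martingale differences, and the same bound holds for their sum. The term $j=i$ is bounded. $\square$

### 4.3 The upper bounds of Theorem 3.1.

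Put $e=\sup_{y\in\mathcal Y}|\tilde F(y)-F(y)|$ and $s=\max_{i\le n}|\zeta(X_i)|$.

**Lemma 4.3** *There is $c_0>0$ with the following property. On $\Omega_n=\{e+s\le c_0\}$, every $y\in\mathcal Y$ meets $S$ and has $F_n(y)\ge\delta/2$, and $w=dF_n/d\tilde F$ satisfies*
$$\tilde F(w-1)^2\le C(e^2+Q_n\zeta^2).\tag{8}$$
*Moreover $\mathbb P(\Omega_n^c)\le Cr_n$.*

**Proof.** Take $c_0\le\delta/2$. Then $\tilde F(y)\ge\delta/2$ on $\Omega_n$, so every $y$ meets $S$. By Lemma 2.1, $\pi_{F_n}=\bar\pi_n/w$ on $S$. From the definition of $\pi_H$,
$$(F_n-\tilde F)(\pi_{F_n}-\pi_{\tilde F})=\int\frac{(F_n(y)-\tilde F(y))^2}{F_n(y)\tilde F(y)}\,P_{0n}(dy)\ge0 .$$
Put $b=\bar\pi_n-\pi_{\tilde F}$, so that $\pi_{F_n}-\pi_{\tilde F}=b-\bar\pi_n(w-1)/w$ on $S$. With $\chi^2=\tilde F\{(w-1)^2/w\}$, the last display and the Cauchy–Schwarz inequality give
$$\delta\chi^2\le\tilde F\{(w-1)b\}\le\chi\,(F_nb^2)^{1/2}.\tag{9}$$

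By (7), $|b|\le|\zeta|+Ce$, which is at most $Cc_0$ on $S$. Hence $\chi\le Cc_0$. Since $\tilde Fw=1$, we have $\tilde F|w-1|\le\chi$, and so $\sup_y|F_n(y)-F(y)|\le Cc_0$.

Choose $c_0$ so small that this is at most $\delta/2$, and that (7) gives $|\pi_{F_n}-\bar\pi_n|\le\delta/2$ on $S$. Then $w\le2$. Using (9) again,
$$\tilde F(w-1)^2\le2\chi^2\le4\delta^{-2}\tilde Fb^2 .$$
Now (8) follows from $\tilde F\le Q_n/\delta$. Finally, $\mathbb Ee\le Cr_n$ by (6), and $\mathbb P(s>c_0/2)\le C/n$ by Lemma 4.2. $\square$

Lemma 4.2 also gives $\mathbb E\,Q_n\zeta^2\le C/n$. Thus (8) yields $\mathbb E\{1_{\Omega_n}\tilde F|w-1|\}\le Cr_n$. Together with (6) and the bound on $\mathbb P(\Omega_n^c)$, this proves (5). Taking $\mathcal E=\{E\}$ gives $R_n\le Cr_n$.

### 4.4 Proof of Theorem 3.2(a).

In this subsection $\mathcal Y$ is Donsker, and $Z_n=\sqrt n(F_n-F)$. The two lemmas hold along any sequence of admissible designs. Note that $\mathbb P(\Omega_n)\to1$.

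**Lemma 4.4** *Let $\mathcal H$ be a uniformly bounded Donsker class. Then $\sup_{\mathcal H}|Z_nf|=O_P(1)$. If $\rho_n\to0$, then $\sup\{|Z_nf|:f\in\mathcal H,\ \|f\|<\rho_n\}=o_P(1)$.*

**Proof.** On $\Omega_n$, with $g=f/\bar\pi_n$,
$$|Z_nf|\le\sqrt n\,|P_{1n}g-F(\bar\pi_ng)|+\{n\tilde F(w-1)^2\}^{1/2}\{Q_nf^2/\delta\}^{1/2}.$$
Here $g$ lies in the Donsker class $\mathcal H\mathcal W$, and $\|g\|\le\|f\|/\delta$. So Lemma 4.1 and (T2) handle the first term. In the second, $n\tilde F(w-1)^2=O_P(1)$ by (8), and $Q_nf^2-Ff^2\to0$ in probability uniformly over $\mathcal H$. $\square$

The next lemma plays the role of the identity in [14]. That identity uses the influence function at $F_n$, and then needs a uniform law for functions of the observed sets. Such a law can fail under our designs. We therefore expand at $F$, and write the remainder as $Z_n$ applied to a small function.

**Lemma 4.5** *For every fixed bounded $h$, $\ Z_n(\bar I_nh)=S_n(h)+o_P(1)$.*

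**Proof.** Put $u_y=1_y\,(h-F(h\mid y))$ and $D(y)=F_nu_y$. The functions $u_y$ have mean zero and form a Donsker class, so $\sup_y|D(y)|=O_P(n^{-1/2})$. On $\Omega_n$, equations (3) and (2) read
$$\bar I_nh=h-\int u_y\,\bar\nu_n(dy),\qquad F_nh=\frac1n\sum_jAh(Y_j)+\int\frac{D(y)}{F_n(y)}\,P_{0n}(dy).$$
Integrate the first with respect to $F_n$ and substitute the second. With $\zeta^h=\int u_y\,\mu_n(dy)$, this gives the exact identity
$$Z_n(\bar I_nh)-S_n(h)=\sqrt n\int D(y)\Big(\frac1{F_n(y)}-\frac1{F(y)}\Big)P_{0n}(dy)+Z_n\zeta^h .$$
The first term on the right is $O_P(n^{-1/2})$ by Lemma 4.4.

For each fixed $x$, $\zeta^h(x)$ is an average of bounded martingale differences, so $\mathbb E\|\zeta^h\|^2=O(1/n)$. Also $\zeta^h$ lies in the fixed Donsker class $2\delta^{-1}(h\,\mathcal C+\|h\|_\infty\mathcal C)$. Lemma 4.4 gives $Z_n\zeta^h=o_P(1)$. $\square$

Now let the designs stabilise. The function $\bar I_nh_E-(1_E-F(E))$ lies in a fixed Donsker class, by (3), and its norm tends to zero in probability. Lemmas 4.4 and 4.5 therefore give (4). The martingale central limit theorem gives convergence of the finite-dimensional distributions. Lemma 4.4, applied to differences of members of $\mathcal E$, gives asymptotic equicontinuity, and $\mathcal E$ is totally bounded in $L^2(F)$. This proves part (a).

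### 4.5 Two-stage designs and the lower bound of Theorem 3.1.

Partition $\mathcal X$ into at most $4/\delta+1$ sets, each either an atom of $F$ or *small*, meaning of probability at most $\delta/2$. To obtain such a partition, remove the atoms of mass above $\delta/2$ and split the rest into finitely many small sets. Then merge pairs of sets of probability at most $\delta/4$.

For a small cell $E$ put
$$f_y=f_{E,y}=1_y\,(1_E-F(E\mid y)).$$
Then $Ff_y=0$ and $F(E\mid y)\le1/2$, and
$$1_{y\cap E}=\frac{1_Ef_y}{1-F(E\mid y)}.\tag{10}$$
If $E$ is an atom, each $1_{y\cap E}$ equals $0$ or $1_E$ almost everywhere. Summing over the cells and using (T1), we get
$$r_m\le Cm^{-1/2}+4\sum_{E\text{ small}}\mathbb E\sup_y|Q_mf_{E,y}|.\tag{11}$$

Let $n=m+k$ with $1\le k\le m$. In a *two-stage design* the first $m$ units are observed exactly and are used to choose a set $y^*\in\mathcal Y_0$. For the last $k$ units $\nu_j=[y^*]$: a value in $y^*$ is reported as $y^*$, and any other value is reported exactly. The design is admissible because $\bar\pi_n\ge1/2$. Put
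$$T_yh=h1_{y^c}+F(h\mid y)1_y,$$
which defines an orthogonal projection. Then
$$\bar I_n=\frac{m\,\mathrm{Id}+k\,T_{y^*}}n,\qquad Ah(Y_j)=(T_{y^*}h)(X_j)\quad(j>m).\tag{12}$$
If $Q_m(y^*)>0$, the sieved NPMLE shares the mass of the incomplete observations equally among the first-stage points in $y^*$. With $Q'$ the empirical measure of the last $k$ values, this gives
$$F_n(E)-Q_n(E)=\frac kn\Big\{\frac{Q'(y^*)}{Q_m(y^*)}\,Q_mf_{y^*}-Q'f_{y^*}\Big\}.\tag{13}$$

Take $k=\lfloor n/2\rfloor$, and choose $y^*$ with $|Q_mf_{y^*}|\ge\frac12\sup_y|Q_mf_y|$. Given the first stage, the mean of (13) has absolute value at least $(\delta/3)|Q_mf_{y^*}|$. If $Q_m(y^*)=0$, then $Q_mf_{y^*}=0$ and there is nothing to bound. Hence
$$\mathbb E|F_n(E)-F(E)|\ge\frac\delta6\,\mathbb E\sup_y|Q_mf_{E,y}|-n^{-1/2}.$$
With (11) and $r_m\ge r_n$, this completes the proof of Theorem 3.1.

### 4.6 Proof of Theorem 3.2(b).

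Suppose that (4) holds for every stabilising sequence and every set. We show that $\mathcal Y$ is Donsker. Fix a small cell $E$, and put $G_m(y)=\sqrt m\,Q_mf_y$ and $d(y,y')=\|1_y-1_{y'}\|$. Note that $\|f_y-f_{y'}\|\le Cd(y,y')$.

*Step 1: the numbers $L_m=\mathbb E\sup_y|G_m(y)|$ are bounded.* Suppose that $L_m\to\infty$ along a subsequence. By (T3), we can choose $y^*$ so that $|G_m(y^*)|\ge L_m/4$ with probability tending to one. Take $k=\lceil m/\sqrt{L_m}\rceil$. Then $k/m\to0$, and $k\to\infty$ because $L_m\le\sqrt m$. Use the two-stage design at the sample sizes $n=m+k$, thinning the subsequence so that these are distinct. At all other sample sizes use complete observation.

By (12), the sequence stabilises with $I=\mathrm{Id}$, so $h_E=1_E-F(E)$. By (12) and (13),
$$\sqrt n(F_n-F)(E)-S_n(h_E)=\frac k{\sqrt{nm}}\,\frac{Q'(y^*)}{Q_m(y^*)}\,G_m(y^*).$$
With probability tending to one we have $Q'(y^*)\ge\delta/2$, so the right side exceeds $c\sqrt{L_m}$ in absolute value. This contradicts (4).

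Step 1 applies to every small cell, so (11) shows that $\sqrt m\,r_m$ is bounded. In particular $\mathcal Y$ is Glivenko–Cantelli. By the central limit theorem, the Gaussian process with covariance $F(y\cap y')$ has expected maximum bounded uniformly over finite subclasses. Sudakov's inequality [15] then shows that $(\mathcal Y,d)$ is totally bounded.

*Step 2: $G_m$ is asymptotically $d$-equicontinuous.* For $\rho_m\to0$ and $B\subset\mathcal Y_0$ put
$$W_m(B)=\sup\{|G_m(y)-G_m(y')|:y\in B,\ y'\in\mathcal Y_0,\ d(y,y')<\rho_m\}.$$
If the claim fails, there are $\epsilon>0$ and $\rho_m\to0$ with $\mathbb EW_m(\mathcal Y_0)\ge2\epsilon$ along a subsequence. By (T3) and Step 1, $\operatorname{Var}W_m(B)\to0$ uniformly in $B$. For any fixed finite cover of $\mathcal Y_0$, $W_m(\mathcal Y_0)$ is the maximum of $W_m(B)$ over the members of the cover. So for large $m$ in the subsequence, some member has $\mathbb EW_m(B)\ge\epsilon$.

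Let the covers become finer slowly, and use compactness of the $L^2(F)$-closure of $\mathcal Y$. Along a further subsequence we obtain classes $B_m$ with $\mathbb EW_m(B_m)\ge\epsilon$ that shrink in $d$ to a single measurable set $y_0$. The variance bound gives $W_m(B_m)\ge\epsilon/2$ with probability tending to one. Hence there are first-stage choices $y^*$ and $y^{**}$, both converging to $y_0$, with
$$\mathbb P\big(|G_m(y^*)-G_m(y^{**})|\ge\epsilon/4\big)\to1.\tag{14}$$

Run the two corresponding designs, with $k=m$, on the same $X_1,\dots,X_{2m}$. At other sample sizes use two-stage designs with $k=\lfloor n/2\rfloor$ and non-random sets converging to $y_0$. Since $T_yh\to T_{y_0}h$ in $L^2(F)$ as $y\to y_0$, both sequences stabilise with the same limit $I=(\mathrm{Id}+T_{y_0})/2$.

By (12), their values of $S_n(h_E)$ differ by a conditionally centred sum whose conditional variance tends to zero. So (4) forces their values of $\sqrt nF_n(E)$ to differ by $o_P(1)$.

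On the other hand, for either choice of set, $Q'(y)/Q_m(y)\to1$ in probability and $G_m(y)=O_P(1)$. Also $\sqrt m\,Q'(f_{y^*}-f_{y^{**}})=o_P(1)$. By (13), the difference is therefore
$$2^{-1/2}\{G_m(y^*)-G_m(y^{**})\}+o_P(1),$$
which contradicts (14).

Thus $\{f_{E,y}:y\in\mathcal Y\}$ is Donsker for every small cell $E$. By (10) and (T2), so is $\{y\cap E:y\in\mathcal Y\}$. For an atom this class is trivially Donsker. Summing over the cells shows that $\mathcal Y$ is Donsker. $\square$

### 4.7 Proof of Theorem 3.3.

*Part (a).* Finite VC dimension gives $r_n=O(n^{-1/2})$ uniformly in $F$, and Theorem 3.1 applies. If the dimension is infinite, let $F$ be uniform on a shattered set of $n^2$ points, $n\ge2$. With probability at least $1/2$ the sample points are distinct. In that case some $y\in\mathcal Q$ contains all $n^2$ points except the $X_i$ with $\varepsilon_i=-1$, and this $y$ has $F(y)\ge1/2$. Hence $r_n\ge1/4$, and the lower bound of Theorem 3.1 applies.

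For the other parts we use two known results.

- A *ladder* of length $N$ consists of points $x_1,\dots,x_N$ and sets $y_1,\dots,y_N$ such that $x_a\in y_b$ if and only if $a\le b$. By a theorem of Shelah and Hodges [2, Theorem 3], a class has finite Littlestone dimension if and only if its ladders have bounded length. Reversing a ladder interchanges the roles of points and sets. So finiteness passes to the dual class of functions $y\mapsto1_y(x)$, $x\in\mathcal X$.

- Let $\mathcal B$ be a class of $\{0,1\}$-valued functions with Littlestone dimension $D$, let $a$ be a fixed $[0,1]$-valued function, and let $V_1,\dots,V_n$ be any random sequence. Then
$$\mathbb E\sup_{b\in\mathcal B}\Big|\frac1n\sum_j\big\{(ab)(V_j)-\mathbb E[(ab)(V_j)\mid V_1,\dots,V_{j-1}]\big\}\Big|\le C\sqrt{\frac{(D+1)\log(n+1)}n}.$$
This combines sequential symmetrisation, the sequential Sauer lemma and the finite class bound of [17]. Multiplication by $a$ does not increase the size of a cover.

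*Part (b).* Condition on the randomiser and apply the last bound to $V_j=(\Delta_j,Y_j)$. Use the dual class and $a(y)=\delta/F(y)$, both extended by zero on exact observations. This gives $\mathbb E\sup_x|\zeta(x)|\to0$, uniformly over $F$ and designs. The VC dimension is finite, so (5) and Lemma 4.3 give $\sup_y|F_n(y)-F(y)|\to0$ in probability and $\mathbb P(\Omega_n)\to1$, with the same uniformity. By (7), $\pi_{F_n}\ge\delta/2$ on all of $\mathcal X$ with probability tending to one. Lemma 2.1(2) finishes the proof.

*Part (c).* Put $N=2^n$ and take a ladder indexed by $0,\dots,N+1$. Let $F=\frac12[x_0]+\frac12[x_{N+1}]$. Call $x_1,\dots,x_N$ the candidates. At each step choose $y_b$ to split the remaining candidates into equal halves, and use
$$\nu_j=(1-\delta)\big([y_b]+[y_b^c]\big).$$
Then $\pi_j\equiv\delta$ and $F(y_b)=F(y_b^c)=1/2$. After an incomplete observation, retain the candidates that it contains. At least one candidate survives all $n$ steps, so Lemma 2.1(3) applies.

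Let $M$ be the number of incomplete observations, and put $t=\min(F_n^*\{x_0\},F_n^*\{x_{N+1}\})$. Each incomplete observation omits $x_0$ or $x_{N+1}$, so $F_n^*(Y_j)\le1-t$. The lemma gives $M/n\le1-t$, whence $\mathbb Et\le\delta$. The expected absolute errors at $\{x_0\}$ and $\{x_{N+1}\}$ therefore add up to at least $1/2-\delta$. $\square$

## 5 Examples.

In all the examples of [14], the incomplete observations are half-lines or complements of rectangles. These form VC classes. So wherever Assumption 1 holds, Theorems 3.1 and 3.2(a) allow the censoring distribution to be updated after every unit.

We look more closely at Example 5.4 of [14], with no right censoring among the subjects who are followed up. Each subject is observed exactly with probability $p>0$. Otherwise the subject is inspected once at a time $C_j$, determined by the past, and we learn whether $X_j\le C_j$. Thus $\pi_j\equiv p$, and $\nu_j$ gives mass $1-p$ to each of the two half-lines. Here $F_n^*$ is Turnbull's estimator.

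### 5.1 Verification of the assumptions.

**Example 5.1 Inspection by bisection.** Let $F$ be uniform on $[0,1]$, let $p<1/2$, and let $0<b_n\le1/4$. Start at $C_1=1/2$. After the $l$th inspection, move the inspection time a distance $b_n2^{-l}$ into the interval just reported.

All inspection times lie in $[1/4,3/4]$, so Assumption 1 holds with $\delta=\min(p,1/4)$. If $b_n\to0$, the designs stabilise at the information operator for inspection at $1/2$.

Each move exceeds the sum of all later ones, so $C_{n+1}$ lies in every reported interval. Put $\epsilon_n=\sup_t|F_n^*(t)-t|$. Then $F_n^*(y)\le(1+4\epsilon_n)F(y)$ for these intervals, and Lemma 2.1(3) gives
$$1+4\epsilon_n\ge\int\frac{P_{0n}(dy)}{F(y)}=2(1-p)+\mu_n(\mathcal Y)=2(1-p)+o_P(1).$$

**Example 5.2 Inspection at an estimated quantile.** Let $F$ be continuous with $F(q)=\alpha$ and $F'(q)>0$. Suppose that $q$ lies in a known interval $[a,b]$ with $F(a)>0$ and $F(b)<1$. Let $C_j$ be the $\alpha$-quantile of $F_{j-1}$, projected onto $[a,b]$, with $C_1\in[a,b]$ arbitrary.

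Assumption 1 holds at every sample size, so (5) gives $F(C_j)\to\alpha$ in probability. The design therefore stabilises with $I=p\,\mathrm{Id}+(1-p)\Pi$, where $\Pi$ is conditional expectation given $1\{X\le q\}$. This operator fixes the function $1_{(-\infty,q]}-\alpha$. Theorem 3.2(a) and the delta method for quantiles [21, section 3.9] now apply.

### 5.2 Results for examples.

**Result 5.1** *In Example 5.1, $\mathbb E\sup_t|F_n(t)-t|=O(n^{-1/2})$, and $F_n$ is efficient if $b_n\to0$. For every choice of $b_n$, every version of Turnbull's estimator satisfies*
$$\sup_t|F_n^*(t)-t|\ge\frac{1-2p}4-o_P(1).$$

This failure needs exponentially fine inspection times. Suppose that the times are confined to a grid of $K_n$ points, with $\log K_n=o(n)$. Then Azuma's inequality and a union bound give $\sup_x|\zeta(x)|=o_P(1)$. As in subsection 4.7, the two estimators then coincide with probability tending to one.

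**Result 5.2** *In Example 5.2, the $\alpha$-quantile $q_n$ of the sieved NPMLE satisfies, for every fixed $p>0$,*
$$\sqrt n\,(q_n-q)\Rightarrow N\big(0,\ \alpha(1-\alpha)/F'(q)^2\big).$$

This is the limit law of the sample quantile from complete data. The Robbins–Monro procedure [18] attains it with a step size tuned to $F'(q)$. Here no tuning is needed, and the whole of $F$ is estimated at rate root-$n$ at the same time.

## Appendix: Comparison with independent sampling.

We prove Lemma 4.1 by the classical method of replacing martingale differences one at a time by independent variables that dominate them in convex order; see [12]. A related bound for dominated sequences, with a logarithmically enlarged sample size, is given in [4].

Put $D_j=\Delta_j[X_j]-\pi_jF$, where $\pi_jF$ is the measure with $F$-density $\pi_j$. For a fixed signed measure $\lambda_0$, let $\Psi(\lambda)=\sup_{f\in\mathcal H}|(\lambda_0+\lambda)f|$, which is convex. Work conditionally on $\mathcal F_{j-1}$, and let $(X',\Delta')$ be an independent copy of $(X_j,\Delta_j)$. Jensen's inequality and convexity give
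$$\begin{aligned}\mathbb E\Psi(D_j)&\le\mathbb E\Psi\big(\Delta_j[X_j]-\Delta'[X']\big)\\&\le\tfrac12\mathbb E\Psi(2\Delta_j[X_j])+\tfrac12\mathbb E\Psi(-2\Delta_j[X_j])\\&\le\tfrac12\mathbb E\Psi(2[X_j])+\tfrac12\mathbb E\Psi(-2[X_j]).\end{aligned}$$
The last step uses $2\Psi(0)\le\Psi(2[x])+\Psi(-2[x])$ on the event $\Delta_j=0$. The final expression equals $\mathbb E\Psi(2\varepsilon[X])$, with $X\sim F$ and an independent sign $\varepsilon$, whatever the design.

Now let $(\varepsilon_i,X_i')$ be independent copies of $(\varepsilon,X)$, independent of the experiment. Apply the inequality for $j=n,n-1,\dots,1$, conditionally on
$$\lambda_0=\sum_{i<j}D_i+2\sum_{i>j}\varepsilon_i[X_i'].$$
This replaces $\sum_jD_j$ by $2\sum_j\varepsilon_j[X_j']$ without decreasing the expected supremum. Division by $n$ proves the lemma. $\square$
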